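# The Cost of Metric-Private Matching to a Given Public Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study squared Euclidean matching of $n$ private points to a fixed public dataset $Y$ under metric privacy, and ask how the smallest achievable excess cost depends on $Y$. For every $Y$, we determine it up to a factor $O(\log^{3/2}\kappa)$, where $\kappa=O(\min\{d,\log n\})$ is the doubling dimension of $Y$. This factor is constant in fixed dimension and never exceeds $O((\log\log n)^{3/2})$. The answer is an explicit expression in the distances from the public points to their centroid and to their nearest neighbors. The upper bound comes from a polynomial-time mechanism that adds noise along a hierarchy of clusters. We make the levels of the hierarchy nearly orthogonal, so their privacy budgets combine in Euclidean norm even though the guarantee is pure. A worst-case construction shows that the resulting exponent $3/2$ is sharp.

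## 1 Introduction

Matching under squared Euclidean cost is the discrete form of quadratic optimal transport. In statistics it defines multivariate ranks, by assigning observations to a reference grid chosen by the analyst [3]. When the observations are confidential, the assignment can be released under metric privacy [2], which makes nearby inputs hard to tell apart.

Hu, Nguyen, and Rahimian [1] recently studied this problem. For unsquared distances they determine the worst-case rate. For squared distances they prove only upper bounds, the best being

$$
O\big(n\operatorname{diam}(Y)\min\{r,\log n\}/\varepsilon\big), \tag{1}
$$

where $r$ is the affine dimension of $Y$ [1, Proposition 9].

A mechanism can be tailored to $Y$, because $Y$ is known in advance. Bound (1) uses little of that knowledge: one outlier determines the diameter, and an arbitrarily small perturbation can make the affine dimension maximal. We ask: *what is the least excess cost that metric privacy forces for a given public dataset?*

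Earlier results do not answer this question, for two reasons. Bounds for private matching [1, 7, 8] are tight on specially constructed instances. Results that are near-optimal for every public structure concern other tasks, such as linear queries [4, 5].

We answer it by examining $Y$ at all resolutions. Roughly, choosing privately among $2^L$ clusters at mutual distance $\delta$ costs $L\delta/\varepsilon$ per point. We show that the most expensive resolution is unavoidable, and that one mechanism can serve all resolutions at nearly that cost.

Our contributions are as follows.

- We give a polynomial-time mechanism, *chained matching*, whose error is controlled by the nearest-neighbor distances in $Y$. In particular, it replaces $\min\{r,\log n\}$ in (1) by the doubling dimension $\kappa$.
- We prove a lower bound for every $Y$ that matches this mechanism within $O(\log^{3/2}\kappa)$. It also shows that (1) is tight in the worst case.
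- We determine, up to absolute constants, the worst error over datasets with prescribed bounds on their nearest-neighbor distances. It is an $\ell_{2/3}$ quasi-norm, which shows that the exponent $3/2$ is sharp.

Appendix A discusses related work and the origins of our techniques.

## 2 Problem Setup and Privacy Preliminaries

**Matching.** Let $X=(x_i)_{i=1}^n$ be private and $Y=(y_j)_{j=1}^n$ public, with points in $\mathbb R^d$ and $n\ge2$. Public points may repeat but are not all equal. Norms without subscripts are Euclidean. Under squared costs, the excess cost of $\sigma\in S_n$ is

$$
\operatorname{err}(\sigma)=2\max_{\pi\in S_n}\sum_i\langle x_i,\,y_{\pi(i)}-y_{\sigma(i)}\rangle. \tag{2}
$$

**Metric privacy.** Put $D(X,X')=\sum_i\|x_i-x_i'\|$. A mechanism $M_Y$, run by a trusted server, is $\varepsilon D$-private if

$$
\Pr[M_Y(X)=\sigma]\le e^{\varepsilon D(X,X')}\Pr[M_Y(X')=\sigma]
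$$

for all $X,X',\sigma$. We study

$$
\mathcal R(Y,\varepsilon)=\inf_{M_Y}\ \sup_X\ \mathbb E[\operatorname{err}(M_Y(X))],
$$

where the infimum is over $\varepsilon D$-private mechanisms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Geometry of the public points.** Translating $Y$ leaves (2) unchanged, so assume $\sum_jy_j=0$. Order the points so that $\nu_j=\|y_j\|$ is nonincreasing, and let $\bar\nu$ be the mean of the $\nu_j$.

Let $\rho_j(m)$ be the distance from $y_j$ to its $m$th nearest neighbor among the other public points, with $\rho_j(0)=0$. The closed ball of this radius about $y_j$ holds at least $m+1$ public points, and the open ball holds at most $m$. For $k\ge0$, put $m_k=\lfloor n2^{-2^k}\rfloor$. Define

$$
\Psi=\sum_j\nu_j\log\frac{en}{j},\qquad
\Lambda_k=2^k\sum_j\rho_j(m_k),\qquad
Q(Y)=\Psi+\max_k\Lambda_k .
$$

The term $\Psi$ measures spread and gives extra weight to outliers. The term $\Lambda_k$ measures the structure left after $2^k$ bits of clustering, and it vanishes when $2^k>\log_2n$.

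For a nonnegative sequence $a$, write $\|a\|_{2/3}=(\sum_ka_k^{2/3})^{3/2}$. We use the standard inequalities

$$
\|a\|_{2/3}+\|b\|_{2/3}\le\|a+b\|_{2/3}\le\sqrt2\,(\|a\|_{2/3}+\|b\|_{2/3}). \tag{3}
$$

Set $\Gamma_j=\|(2^k\rho_j(m_k))_{k\ge0}\|_{2/3}$ and $\Gamma=\sum_j\Gamma_j$. By (3), $\Gamma\le\|\Lambda\|_{2/3}$.

The *doubling dimension* $\kappa$ is the least number $\kappa\ge2$ such that every subset of $Y$ splits into at most $2^\kappa$ parts of at most half its diameter. It satisfies $\kappa\lesssim\min\{r,\log n\}$.

## 3 Matching Mechanism

### 3.1 A Nearly Orthogonal Hierarchy

We construct nested partitions of the public indices into *cells*, at levels $0,\dots,K$. Here $K$ is the least integer with $16^K>\log_2n$. The construction uses only $Y$.

**Classes.** The *shell* of $j$ is the least integer $s=s_j\ge0$ with $\nu_j\le2^s\bar\nu$. Put

$$
\Delta_s=4\cdot2^s\bar\nu,\qquad \ell_k=(s+1)16^k,
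$$

$$
r_0(j)=\Delta_s,\qquad r_k(j)=\rho_j(\lfloor n2^{-\ell_k}\rfloor)\quad(k\ge1).
$$

Let $t\ge0$ be the least integer for which $B=2^t\Delta_s$ is at least $\|(16^kr_k(j))_{k\ge0}\|_{2/3}$. Indices with the same pair $(s,t)$ form a *class*. The classes are the level-0 cells, and the remaining steps take place separately in each class.

**Radii.** Let $\delta_0=2\cdot2^{t/4}\Delta_s$. Let $\delta_k(j)$ be the smallest of the numbers $2^{-i}\delta_0$, for integers $k\le i\le5k$, that is at least $2\max_{g\ge k}2^{g-k}r_g(j)$. Lemma 7 shows that one exists.

**Centers.** We decompose $y_j=c_k(j)+e_k(j)$ into a center and a residual, starting from $c_0(j)=0$. For $h\ge1$, let $V_h$ consist of the unit vectors, with both signs, parallel to the nonzero increments $c_h(l)-c_{h-1}(l)$ in the class. Level $k\ge1$ is built in three steps.

1. Choose fewer than $2^{\ell_k}$ net points so that each $y_j$ is within $2r_k(j)$ of a net point $p_k(j)$ (Lemma 6). Set $e=y_j-p_k(j)$.
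2. While some $v\in V_h$ with $h<k$ has $\langle v,e\rangle>2^{h-k}\delta_k(j)$, replace $e$ by $e-2^{h-k}\delta_k(j)v$. The final vector is $e_k(j)$.
3. Place two indices in the same level-$k$ cell if they share their level-$(k-1)$ cell, their values of $p_k$ and $\delta_k$, and the multiset of vectors used from each $V_h$.

Write $A_k(j)$ for the level-$k$ cell of $j$. Both $c_k$ and $\delta_k$ are constant on it. Cells at different levels are treated as distinct objects.

### 3.2 Chained Matching

Define weights and noise scales by

$$
\beta_k(j)=\Big(\frac{16^k\delta_k(j)}{B}\Big)^{1/3},\qquad
\gamma_0(j)=\delta_0(j),\qquad
\gamma_{k+1}(j)=\frac{\delta_k(j)}{\beta_k(j)}.
$$

For each row $i$, draw independent standard exponential variables: one variable $W_{i,\varnothing}$, and one variable $W_{i,A}$ for each cell $A$. Put

$$
\xi_{ij}=-\gamma_0(j)W_{i,\varnothing}+\sum_{k=0}^K\gamma_k(j)W_{i,A_k(j)}.
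$$

Return the lexicographically first maximizer

$$
\widehat\sigma\in\operatorname*{arg\,max}_{\sigma\in S_n}\ \sum_i\Big(\frac{\varepsilon}{C_0}\langle x_i,y_{\sigma(i)}\rangle+\xi_{i,\sigma(i)}\Big), \tag{4}
$$

where $C_0$ is an absolute constant fixed in the proof.

**Theorem 1.** *For every $Y$ and $\varepsilon>0$, chained matching is $\varepsilon D$-private and uses polynomially many real-arithmetic operations. For every $X$,*

$$
\mathbb E[\operatorname{err}(\widehat\sigma)]\lesssim\frac{\Gamma}{\varepsilon}\le\frac1\varepsilon\Big(\sum_k\Lambda_k^{2/3}\Big)^{3/2}.
$$

The exponent has a simple explanation. A level that receives a share $\beta_k$ of the budget incurs error proportional to $1/\beta_k$. Ordinary composition requires $\sum_k\beta_k\lesssim1$, which would lead to an $\ell_{1/2}$ quasi-norm. After Step 2, no displacement of a private point can be strongly aligned with many levels at once. The weaker condition $\sum_k\beta_k^2\lesssim1$ then suffices.

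The next bound shows that only $O(\log\kappa)$ levels matter once outliers are accounted for.

**Proposition 2.** *For every $Y$,*

$$
\Gamma\lesssim\Psi+\min\Big\{\kappa n\bar\nu,\ (\log\kappa)^{3/2}\max_k\Lambda_k\Big\}.
$$

The proofs are in Appendices B.1–B.4.

## 4 A Privacy Lower Bound

We now show that both terms of $Q(Y)$ are necessary for every public dataset.

**Theorem 3.** *For every $Y$ and $\varepsilon>0$, we have $\mathcal R(Y,\varepsilon)\gtrsim Q(Y)/\varepsilon$.*

The proof plants one private point for each public point and shuffles their owners. For $\Psi$, the planted point for $y_j$ has the direction of $y_j$ and length proportional to $\log(n/j)/\varepsilon$. For the largest $\Lambda_k$, large offsets confine the matching to the Voronoi cells of a coarser net. Within a cell, privacy prevents the mechanism from following a planted point's direction. Appendix B.5 gives the argument.

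Combining the three results answers our question.

**Corollary 4.** *For every $Y$ and $\varepsilon>0$,*

$$
\frac{Q(Y)}{\varepsilon}\ \lesssim\ \mathcal R(Y,\varepsilon)\ \lesssim\ (\log\kappa)^{3/2}\,\frac{Q(Y)}{\varepsilon},
$$

*and chained matching achieves the upper bound.*

## 5 Consequences and Sharpness

**Fixed dimension.** Since $n\bar\nu\le\Psi$, whenever $\kappa$ is bounded we obtain

$$
\mathcal R(Y,\varepsilon)=\Theta\Big(\frac1\varepsilon\sum_j\nu_j\log\frac{en}j\Big).
$$

For example, take $n-1$ coincident points and one point at distance 1 from them. The optimal error is $\Theta(\log n/\varepsilon)$, whereas (1) gives $O(n/\varepsilon)$.

**Intrinsic dimension.** Since $\Psi\le2n\operatorname{diam}(Y)$, chained matching has error $O(\kappa n\operatorname{diam}(Y)/\varepsilon)$. This is never worse than (1), up to constants. It saves a factor $\log n$ on sets of bounded doubling dimension with affine dimension at least $\log n$.

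**The worst case.** Let $d'=\min\{d,\lfloor\log_2n\rfloor\}$. Take $2^{d'}$ points of the unit ball at mutual distances above $1/2$, and repeat each at most $\lceil n2^{-d'}\rceil$ times. Then $\rho_j(m_k)\ge1/2$ whenever $2^k\le d'-1$, so $Q(Y)\gtrsim nd'$. (If $d'=1$, use $\Psi\gtrsim n$.) Hence the worst-case rate for squared cost is $\Theta(n\operatorname{diam}(Y)\min\{d,\log n\}/\varepsilon)$.

**The exponent.** The lower bound in Corollary 4 is attained whenever $\kappa$ is bounded. The upper bound is attained by the vertices of suitable boxes.

**Theorem 5.** *Let $T\ge1$, $d=2^T-1$ and $n=2^d$, and fix $\lambda_0\ge\dots\ge\lambda_{T-1}>0$. Over all $Y\in(\mathbb R^d)^n$ with $\frac1n\sum_j\rho_j(m_k)\le\lambda_k$ for every $k<T$,*

$$
\sup_Y\mathcal R(Y,\varepsilon)\asymp\frac n\varepsilon\Big(\sum_{k<T}(2^k\lambda_k)^{2/3}\Big)^{3/2}.
$$

*Moreover, some $Y\in(\mathbb R^d)^n$ has $\kappa\le2^T$ and $\mathcal R(Y,\varepsilon)\gtrsim T^{3/2}Q(Y)/\varepsilon$.*

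The proof is in Appendix B.6.

## 6 Discussion

The privacy cost of a public dataset can be estimated from its distance matrix before any private data are collected. This gives a way to compare candidate reference grids for multivariate ranks.

The comparison with $Q(Y)$ is sharp at both ends. We have not found a formula that is accurate to an absolute constant for every $Y$ in unbounded dimension. Our results also concern only squared costs and a trusted server. The privacy proof uses the linearity of (2) in the private points, which unsquared distances lack.

**AI use statement.** An AI system derived the results and wrote this paper. No numerical experiments were run.

## References

[1] H. B. Hu, D. Nguyen, and M. A. Rahimian. Matching under metric privacy. arXiv:2611.31208, 2026.

[2] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

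[3] N. Deb and B. Sen. Multivariate rank-based distribution-free nonparametric testing using measure transportation. *JASA*, 2023.

[4] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[5] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[6] M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv preprint, 2024.

[7] A. Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.

[8] J. Imola, R. Pagh, and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

[9] Q. Tao et al. Differentially private online task assignment in spatial crowdsourcing: a tree-based approach. *ICDE*, 2020.

[10] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

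[11] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

[12] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[13] T. T. Cai, Y. Wang, and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv preprint, 2023.

## Appendix A. Related Work

### A.1 Private Matching

The closest work is [1]. We take from it the model, the strategy of perturbing scores and releasing only the assignment, and the exchange of two planted points used in Lemma 8. Its Gumbel mechanism puts independent noise of a single scale on every edge. Our noise is correlated within each row and has several scales. Sealfon [7] and Imola, Pagh, and Retschmeier [8] study matching with private edge weights. Tao et al. [9] use trees to obfuscate locations in online assignment.

### A.2 Geometric Characterizations

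Hardt and Talwar [4] and Nikolov, Talwar, and Zhang [5] approximate the optimal error for each public workload of linear queries. Boedihardjo, Strohmer, and Vershynin [6] relate metric-private accuracy to the multiscale geometry of the underlying space. We pursue the same kind of goal for an assignment with unbounded private inputs.

### A.3 Techniques

Partitions with doubly exponential numbers of cells, and radii defined by the mass of a ball, come from generic chaining and majorizing measures [10]. Step 2 is a perceptron-type update, and counting such updates to bound covering numbers appears in [11]. Raising the winner's noise is the usual privacy argument for report-noisy-max [12]. The Gaussian integration by parts in Appendix B.6 is in the spirit of score attacks [13].

## Appendix B. Proofs of Results

### B.1 Nets and Shells

**Lemma 6.**

*(a) For $\ell\ge1$, there is a set of fewer than $2^\ell$ public points that comes within $2\rho_j(\lfloor n2^{-\ell}\rfloor)$ of each $y_j$.*

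*(b) For $m\le n/2$, we have $\rho_j(m)\le2(\nu_j+\bar\nu)\le\Delta_{s_j}$.*

*(c) We have $\sum_j\Delta_{s_j}\le12n\bar\nu$ and $\sum_j(s_j+1)\Delta_{s_j}\lesssim\min\{\Psi,\Gamma\}$.*

*Proof.* (a) The closed ball of radius $\rho_j(\lfloor n2^{-\ell}\rfloor)$ about $y_j$ holds more than $n2^{-\ell}$ public points. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. Fewer than $2^\ell$ are kept, and every ball meets a kept ball of no larger radius.

(b) At least $n/2$ public points are at distance at least $\rho_j(m)$ from $y_j$. The mean distance from $y_j$ to the public points is at most $\nu_j+\bar\nu$.

(c) If $s=s_j\ge1$, then $\nu_j>2^{s-1}\bar\nu$. Thus $\Delta_s\le8\nu_j$, and $j\nu_j\le n\bar\nu$ gives $n/j\ge2^{s-1}$. Together with $\Delta_0=4\bar\nu$, this proves the first bound and the bound by $\Psi$.

For the bound by $\Gamma$, first suppose $s\ge3$. Every public point in the open ball of radius $\nu_j/2$ about $y_j$ has norm above $2^{s-2}\bar\nu$, so there are at most $n2^{2-s}$ of them. Choose $k$ with $(s-2)/2<2^k\le s-2$. Then $\rho_j(m_k)\ge\nu_j/2$, and

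$$
\Gamma_j\ge(s-2)\nu_j/4\gtrsim(s+1)\Delta_s.
$$

The shells $s\le2$ contribute $O(n\bar\nu)$. Part (a) with $\ell=1$ gives a single net point $p$. Since the centroid is the origin,

$$
n\bar\nu\le2\sum_j\|y_j-p\|\le4\Lambda_0\le4\Gamma. \qquad\blacksquare
$$

### B.2 The Hierarchy

**Lemma 7.** *Fix a class $(s,t)$ and an index $j$ in it.*

*(a) The radii exist and satisfy $\delta_{k+1}(j)\le\delta_k(j)/2$. Also $\sum_k\beta_k(j)^2\le C_1$ for an absolute constant $C_1$.*

*(b) We have $\|e_k(j)\|\le\delta_k(j)$ and $e_K(j)=0$. The class contains at most $2^{4\ell_k}$ level-$k$ cells.*

*(c) For $u\in\mathbb R^d$, put $w_k=\max_{l\in A_k(j)}|\langle u,e_k(l)\rangle|$. Then*

$$
\sum_{k=0}^{K-1}\frac{w_k^2}{\delta_k(j)^2}\le13\|u\|^2.
$$

*Proof.* (a) We omit $j$ from the notation. Lemma 6(b) and the definition of $B$ give

$$
r_g\le\min\{\Delta_s,16^{-g}B\}\le\Delta_s^{3/4}B^{1/4}2^{-g}=2^{-g}\delta_0/2.
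$$

Thus $\tilde r_k=\max_{g\ge k}2^{g-k}r_g$ satisfies $2\tilde r_k\le2^{-k}\delta_0$, so $\delta_k$ exists. Since $\tilde r_{k+1}\le\tilde r_k/2$, the number $\delta_k/2$ is a candidate for $\delta_{k+1}$. Minimality gives $\delta_k\le\max\{4\tilde r_k,32^{-k}\delta_0\}$. Using $\delta_0\le2B$,

$$
\sum_k(16^k\delta_k)^{2/3}\lesssim\delta_0^{2/3}+\sum_k\sum_{g\ge k}\big(8^{k-g}16^gr_g\big)^{2/3}\lesssim B^{2/3}.
$$

This is the bound on $\sum_k\beta_k^2$.

(b) At level 0, $\|e_0(j)\|=\nu_j\le\delta_0$. At level $k\ge1$, Step 1 gives $\|e\|\le2r_k\le\delta_k$. An update from $V_h$ lowers $\|e\|^2$ by at least $4^{h-k}\delta_k^2$. So the norm bound persists, and there are at most $4^{k-h}$ updates from $V_h$. At level $K$ we have $r_K=0$, so the residual starts and stays at zero.

Let $N_k$ count the level-$k$ cells in the class, and put $z_k=\log_2(3N_k)$. Since $|V_h|\le2N_h$, counting the choices in Step 3 gives

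$$
z_k\le z_{k-1}+\ell_k+\log_2(4k+1)+\sum_{1\le h<k}4^{k-h}z_h.
$$

We have $z_0\le4\ell_0$. If $z_h\le4\ell_h$ for all $h<k$, then $z_k\le(\frac14+2+\frac43)\ell_k\le4\ell_k$.

(c) Choose $l_k\in A_k(j)$ attaining $w_k$, and write $\delta_k=\delta_k(j)=\delta_k(l_k)$. For $h<k$,

$$
e_h(l_h)=\sum_{g=h+1}^{k-1}\big(c_g(l_h)-c_{g-1}(l_h)\big)+e_{k-1}(l_h).
$$

By (a) and (b), the $g$th increment has norm at most $3\cdot2^{h-g}\delta_h$, and the last term has norm at most $2^{h-k+1}\delta_h$. If nonzero, the $g$th increment has its direction in $V_g$. The stopping rule gives $|\langle v,e_k(l_k)\rangle|\le2^{g-k}\delta_k$ for all $v\in V_g$. Hence

$$
|\langle e_h(l_h),e_k(l_k)\rangle|\le3(k-h)2^{h-k}\delta_h\delta_k.
$$

The Gram matrix of the vectors $e_k(l_k)/\delta_k$ therefore has absolute row sums at most $1+6\sum_{i\ge1}i2^{-i}=13$. Its operator norm is at most 13, which gives the claim. $\blacksquare$

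### B.3 Chained Matching

*Proof of Theorem 1.* The nets are greedy, $|V_h|\le2n$, and Step 2 makes $O(4^K)=O(\sqrt{\log n})$ updates per point and level. Problem (4) is an assignment problem. Hence the running time is polynomial.

**Privacy.** Fix $X,X'$ and $\sigma$. For row $i$, put $j=\sigma(i)$ and $u=(\varepsilon/C_0)(x_i'-x_i)$, and take $w_k$ from Lemma 7(c). Increase

- $W_{i,\varnothing}$ by $\|u\|$;
- $W_{i,A_0(j)}$ by $2\|u\|$;
- $W_{i,A_{k+1}(j)}$ by $2w_k/\gamma_{k+1}(j)$, for $0\le k<K$.

Apply these shifts and replace $x_i$ by $x_i'$. We claim that the score of column $j$ rises at least as much as the score of any column $l$. There are three cases.

1. Suppose $l$ is in another class. Its score changes by $\langle u,y_l\rangle-\delta_0(l)\|u\|\le0$. The score of $j$ changes by at least $\langle u,y_j\rangle+\delta_0(j)\|u\|\ge0$.
2. Suppose $l\in A_k(j)\setminus A_{k+1}(j)$. The two columns share all noise terms through level $k$, and they share the center $c_k$. The change for $j$ minus the change for $l$ is at least $\langle u,e_k(j)-e_k(l)\rangle+2w_k\ge0$.
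3. Suppose $l\in A_K(j)$. Then $y_l=y_j$ and the two changes are equal.

Make these shifts in every row. The advantage of $\sigma$ over any other permutation does not decrease. So if $\sigma$ was the lexicographically first maximizer for $X$, it is also the first maximizer for $X'$ under the shifted noise.

By Cauchy–Schwarz and Lemma 7, the shifts in row $i$ sum to

$$
3\|u\|+2\sum_{k<K}\beta_k(j)\frac{w_k}{\delta_k(j)}\le\big(3+2\sqrt{13C_1}\big)\|u\|.
$$

Set $C_0=3+2\sqrt{13C_1}$. Then all the shifts together sum to at most $\varepsilon D(X,X')$. They are nonnegative and do not depend on the noise. For independent standard exponentials, translating an event by a nonnegative vector with sum $z$ multiplies its probability by $e^{-z}$. Therefore

$$
\Pr[M_Y(X')=\sigma]\ge e^{-\varepsilon D(X,X')}\Pr[M_Y(X)=\sigma].
$$

**Utility.** Fix an optimal matching $\sigma^\star$. Optimality in (4) gives

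$$
\operatorname{err}(\widehat\sigma)\le\frac{2C_0}{\varepsilon}\sum_i\big(\xi_{i,\widehat\sigma(i)}-\xi_{i,\sigma^\star(i)}\big).
$$

Every $\xi_{ij}$ has nonnegative mean, so it suffices to show $\mathbb E\sum_i\xi_{i,\widehat\sigma(i)}\lesssim\Gamma$.

For a level-$k$ cell $A$ in class $(s,t)$, let $\gamma_A$ be the common value of $\gamma_k$ on $A$, and put $\theta_A=4\ell_k+k+s+t$. We use $W\le\theta+(W-\theta)_+$ and $\mathbb E(W-\theta)_+=e^{-\theta}$. Since $\widehat\sigma$ selects each column once,

$$
\mathbb E\sum_i\xi_{i,\widehat\sigma(i)}\le\sum_j\sum_{k=0}^K\gamma_k(j)\theta_{A_k(j)}+n\sum_A\gamma_Ae^{-\theta_A}. \tag{5}
$$

The definitions give $\gamma_{k+1}=16^{-k}B\beta_k^2=B^{1/3}16^{-k/3}\delta_k^{2/3}$. With Lemma 7(a), this yields

$$
\sum_k16^k\gamma_k(j)\lesssim B,\qquad \sum_k\gamma_k(j)\lesssim2^{t/2}\Delta_s.
$$

By Lemma 7(b), the second term of (5) is at most a constant times

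$$
n\bar\nu\sum_{s,t,k\ge0}2^{4\ell_k}\,2^{s+t/2}\,e^{-4\ell_k-k-s-t}\lesssim n\bar\nu\lesssim\Gamma.
$$

In the first term of (5), index $j$ contributes at most a constant times

$$
(s+1)B+t2^{t/2}\Delta_s\lesssim(s+1)B\le2\|(\ell_kr_k(j))_{k\ge0}\|_{2/3},
$$

where the last step uses the minimality of $t$. For $k\ge1$, the numbers $\ell_k$ lie in distinct intervals $[2^h,2^{h+1})$, and $\ell_kr_k(j)\le2\cdot2^h\rho_j(m_h)$ for the corresponding $h$. So the contribution of $j$ is $O((s_j+1)\Delta_{s_j}+\Gamma_j)$. Summing over $j$ and applying Lemma 6(c) completes the proof. $\blacksquare$

### B.4 Doubling Dimension

*Proof of Proposition 2.* Let $J_s$ be shell $s$. Its diameter is at most $\Delta_s/2$. Write $L=2^k$. Halving $\lfloor L/(2\kappa)\rfloor$ times splits $J_s$ into at most $2^{L/2}$ parts of diameter at most $\Delta_s2^{-L/(2\kappa)}$.

This diameter bounds $\rho_j(m_k)$ for every $j$ in a part with more than $m_k$ points. The other parts hold at most $n2^{-L/2}$ points in total, and these have $\rho_j(m_k)\le\Delta_s$. For $L>8s$, it follows that

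$$
\sum_{j\in J_s}L\rho_j(m_k)\le\Delta_s\Big(|J_s|\,L2^{-L/(2\kappa)}+n4^{-s}L2^{-L/4}\Big). \tag{6}
$$

We now split the sequence defining each $\Gamma_j$ into ranges of $L$ and apply (3). The terms with $L\le8s_j$ contribute $O(s_j\Delta_{s_j})$, which sums to $O(\Psi)$ by Lemma 6(c).

As $L$ ranges over powers of two, the $\ell_{2/3}$ quasi-norm of $L2^{-L/(2\kappa)}$ is $O(\kappa)$, and that of $L2^{-L/4}$ is $O(1)$. By (3) and (6), the terms with $L>8s_j$ contribute $O(\kappa n\bar\nu)$ over all shells. This proves the first bound.

For the second bound, treat the $O(\log\kappa)$ levels with $L\le\kappa^2$ separately. By (3), they contribute $O((\log\kappa)^{3/2}\max_k\Lambda_k)$. For $L>\kappa^2$ we have $L2^{-L/(2\kappa)}\le L2^{-\sqrt L/2}$, whose quasi-norm is $O(1)$. The argument above then bounds the contribution of these levels by $O(\Psi+n\bar\nu)=O(\Psi)$. $\blacksquare$

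### B.5 Privacy Lower Bound

Fix an $\varepsilon D$-private mechanism whose expected error is at most $R<\infty$ on every input.

**Lemma 8.** *For any $x_1,\dots,x_n$ and any partition of $[n]$ into groups, there is a doubly stochastic matrix $P$ such that*

$$
R\ge2\sum_{j,l}P_{jl}\langle x_j,y_j-y_l\rangle,
$$

*and $P_{jl}\le e^{2\varepsilon\|x_j-x_{j'}\|}P_{j'l}$ whenever $j$ and $j'$ share a group.*

*Proof.* Draw a uniform permutation $\pi$ that preserves the groups, and give individual $i$ the point $x_{\pi(i)}$. Let $P_{jl}$ be the probability that the holder of $x_j$ is matched to $y_l$. This matrix is doubly stochastic, and using $\pi$ in (2) gives the first claim.

Exchanging $j$ and $j'$ preserves the law of $\pi$. It moves the input by $2\|x_j-x_{j'}\|$ and makes the holder of $x_j$ the holder of $x_{j'}$. Averaging the privacy inequality gives the second claim. $\blacksquare$

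*Proof of Theorem 3.*

**The term $\Psi$.** Use a single group, and let $u_j=y_j/\nu_j$, with $u_j=0$ if $y_j=0$.

First take $x_j=u_j/(4\varepsilon)$. Entries in a column of $P$ are within a factor $e$ of each other, so $P_{jl}\ge1/(en)$. Using double stochasticity and then $\sum_ly_l=0$,

$$
2\varepsilon R\ge\sum_{j,l}P_{jl}\big(\nu_l-\langle u_j,y_l\rangle\big)\ge\frac1{en}\sum_{j,l}\big(\nu_l-\langle u_j,y_l\rangle\big)=\frac{n\bar\nu}{e}.
$$

Next take $x_j=u_j\log(n/j)/(4\varepsilon)$. Each column has an entry $P_{j'l}\le2/n$ with $j'\ge n/2$. Comparison with this entry gives $P_{jl}\le(2/n)(2n/j)^{1/2}$. Hence

$$
\sum_jP_{jl}\log\frac nj\le2\sqrt2\int_0^1z^{-1/2}\log\frac1z\,dz<12.
$$

Lemma 8 now gives $2\varepsilon R\ge\sum_j\nu_j\log(n/j)-12n\bar\nu$. Together, the two bounds yield

$$
\Psi\le73\,\varepsilon R. \tag{7}
$$

**The term $\max_k\Lambda_k$.** Choose $k$ maximizing $\Lambda_k$. Put $L=2^k$, $m=m_k$ and $\rho_j=\rho_j(m)$, and let $\bar\rho>0$ be the mean of the $\rho_j$. Lemma 6(b) gives $\Lambda_k\le4L\Psi$. By (7), we may therefore assume that $L$ exceeds a large absolute constant.

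Apply Lemma 6(a) with $\ell=L/8$. The total distance from $Y$ to the net is at most $16\Lambda_{k-3}/L\le16n\bar\rho$. Perturb the net slightly so that each $y_j$ has a unique nearest net point $p_j\ne y_j$. Write

$$
y_j=p_j+q_ju_j,\qquad \|u_j\|=1,\qquad q_j>0,\qquad \sum_jq_j\le17n\bar\rho.
$$

Group the indices by $p_j$. Apply Lemma 8 to $x_j=\tau p_j+hu_j$, where $h=L\log2/(32\varepsilon)$ and $\tau>0$. In the resulting bound on $R$, the coefficient of $\tau$ is

$$
\sum_{j,l}P_{jl}\big(\|y_l-p_j\|^2-q_l^2\big).
$$

Each bracket is zero if $p_j=p_l$ and positive otherwise. The rest of the bound stays bounded as $\tau\to\infty$. A subsequential limit $P$ is therefore doubly stochastic and supported on pairs in the same group. It satisfies

$$
R\ge2h\sum_{j,l}P_{jl}\langle u_j,y_j-y_l\rangle=h\sum_{j,l}P_{jl}\,q_l\|u_j-u_l\|^2. \tag{8}
$$

For $j,l$ in a group $G$, it also satisfies

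$$
P_{jl}\le\frac{e^{4\varepsilon h}}{|G|}=\frac{2^{L/8}}{|G|}. \tag{9}
$$

Call $l$ *relevant* if $\rho_l\ge\max\{q_l/68,\bar\rho/4\}$. The relevant indices carry at least half of $\sum_l\rho_l$. Put $\eta=10^{-3}$. Call a relevant index $l$ *exceptional* if any of the following holds:

1. its group has fewer than $n2^{-L/4}$ members;
2. $q_l<\rho_l/2$;
3. $\rho_l>2^L\bar\rho$;
4. more than $n2^{-L/2}$ members $j$ of its group have $\|u_j-u_l\|\le\eta$.

There are fewer than $2^{L/8}$ groups, so condition 1 covers at most $n2^{-L/8}$ indices. Condition 3 covers at most $n2^{-L}$ by Markov's inequality. For condition 2, take the index $l$ in a group that satisfies it with the largest $q_l$. All indices in that group satisfying it lie within $2q_l<\rho_l$ of $y_l$. So there are at most $m$ per group.

Now consider the relevant indices satisfying condition 4 but not condition 3. Choose a maximal family of them in which any two from the same group have directions more than $2\eta$ apart. Their neighborhoods in condition 4 are disjoint, so the family has at most $2^{L/2}$ members. Label each index $l$ under consideration by:

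- a family member in its group whose direction is within $2\eta$ of $u_l$;
- a dyadic range $[a,2a)$ containing $\rho_l$, with at most $L+3$ choices;
- an interval of length $a/4$ containing $q_l<136a$, with at most $544$ choices.

Two indices with the same label are at distance at most $4\eta\cdot136a+a/4<a\le\rho_l$. Each label is thus used at most $m\le n2^{-L}$ times. Adding the four counts shows that, for large $L$, the exceptional set $E$ has $|E|\le2n2^{-L/8}$.

Suppose first that $\sum_{l\in E}\rho_l\ge n\bar\rho/4$. By Lemma 6(b) and the ordering of the $\nu_j$,

$$
\frac{n\bar\rho}4\le2\sum_{l\in E}(\nu_l+\bar\nu)\le4\sum_{j\le|E|}\nu_j\le\frac{4\Psi}{\log(en/|E|)}\lesssim\frac\Psi L.
$$

Then $\Lambda_k=Ln\bar\rho\lesssim\varepsilon R$ by (7).

Otherwise, the relevant indices outside $E$ carry at least $n\bar\rho/4$. Fix such an index $l$. By (9), the rows with $\|u_j-u_l\|\le\eta$ have total weight at most $2^{-L/8}\le1/2$ in column $l$. Also $q_l\ge\rho_l/2$. Hence (8) gives

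$$
R\ge\frac{h\eta^2}{4}\cdot\frac{n\bar\rho}{4}\gtrsim\frac{\Lambda_k}{\varepsilon}. \qquad\blacksquare
$$

### B.6 Sharpness

*Proof of Theorem 5.* The upper bound follows from Theorem 1.

For the lower bound, let $Y$ list the $n=2^d$ vertices $(\pm a_1,\dots,\pm a_d)$ of a box, where $a_i\ge0$. Put $S=\sum_ia_i^{2/3}$. We first show that

$$
\mathcal R(Y,\varepsilon)\ge\frac{nS^{3/2}}{50\varepsilon}. \tag{10}
$$

Draw the private points independently as $x=Hg$, where $g$ is standard Gaussian and $H=\operatorname{diag}(b_1,\dots,b_d)$ with $b_i\ge0$.

In expectation, the $n$ vectors $g$ have at least $(1-1/e)n$ distinct sign patterns. Match the first individual with each pattern to the corresponding vertex, and match the others arbitrarily. A first individual contributes $\sum_ia_ib_i|g_i|$ to the total inner product. Any other individual contributes at least the negative of this expression. Since magnitudes are independent of signs, the expected maximum total inner product is at least

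$$
\Big(1-\frac2e\Big)\sqrt{\frac2\pi}\;n\sum_ia_ib_i\ge\frac n5\sum_ia_ib_i.
$$

Now fix a private mechanism and one individual. Let $f_l(x)$ be the probability that this individual receives $y_l$ when holding $x$, averaged over the other inputs. Privacy makes $f_l$ Lipschitz, with derivative in direction $v$ at most $\varepsilon\|v\|f_l$ wherever it exists. Gaussian integration by parts gives

$$
\mathbb E[\langle x,y_l\rangle f_l(x)]\le\varepsilon\|H^2y_l\|\,\mathbb Ef_l(x).
$$

Sum over $l$ and over individuals. The mechanism's expected total inner product is at most $n\varepsilon(\sum_ia_i^2b_i^4)^{1/2}$.

Take $b_i=za_i^{-1/3}$ if $a_i>0$, and $b_i=0$ otherwise. By (2), the average error is at least $2n(zS/5-\varepsilon z^2\sqrt S)$. The choice $z=\sqrt S/(10\varepsilon)$ proves (10).

It remains to choose the box. Put $\lambda_T=0$ and $\alpha_k=(\lambda_k-\lambda_{k+1})/2$. Set $a_i=2^{-k/2}\alpha_k$ for $2^k\le i<2^{k+1}$. The face obtained by fixing the first $2^k-1$ signs has $2m_k$ vertices. Its diameter is at most $2\sum_{h\ge k}\alpha_h=\lambda_k$. Hence $\rho_j(m_k)\le\lambda_k$ for all $j$. Moreover,

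$$
\sum_k(2^k\lambda_k)^{2/3}\le\sum_k\sum_{h\ge k}(2^{k+1}\alpha_h)^{2/3}\lesssim\sum_h(2^h\alpha_h)^{2/3}=S.
$$

With (10), this proves the first assertion.

Finally, take $\lambda_k=2^{-k}$. The box has diameter at most 1, so $\Psi\le2n$. Every $\Lambda_k$ is at most $n$, and $\kappa\le\max\{2,\log_2n\}\le2^T$. Therefore

$$
\mathcal R(Y,\varepsilon)\gtrsim\frac{nT^{3/2}}{\varepsilon}\gtrsim\frac{T^{3/2}Q(Y)}{\varepsilon}. \qquad\blacksquare
$$
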